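\documentclass[aps,tightenlines,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mdframed}

\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newenvironment{remark}{\par\noindent{\bf Remark.\ }\it}{\par\medskip}

\begin{document}

\title{Noise-Free Digital MemComputing Solves Re-encoded 3-SAT\\ in Polynomial Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf
Digital memcomputing machines are dynamical systems with memory that were proposed as solvers of Boolean satisfiability. The hope behind them is that a system with polynomially bounded variables can solve an NP-complete problem in polynomial continuous time. Here we prove that the equations of Bearden, Pei and Di Ventra, with their published parameters, do so in the worst case, provided that there is no noise and that the input is first re-encoded. A polynomial-time algorithm adds variables and repeated clauses to any 3-SAT formula without changing its solutions on the original variables. If the formula is satisfiable, every trajectory that starts with negative voltages and blank memories reaches a solution in time $O(M\log M)$ and stays there, where $M$ is the new number of clauses. In the same way the machine decides PSPACE-complete problems, and displays the answer as the sign of a voltage of order one. The hidden resource is precision. Once the voltages carry white noise of inverse-polynomial amplitude, a randomized digital computer matches the machine with polynomial overhead.
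}

\bigskip

An instance of 3-SAT is a conjunction of clauses, each a disjunction of three literals. The task is to make all clauses true. The problem is NP-complete, and no polynomial-time algorithm is expected. This expectation concerns machines that work in discrete steps. It leaves open what a system of ordinary differential equations (ODEs) can do in polynomial {\it continuous} time.

The question is only meaningful if the variables and their rates of change are polynomially bounded, since otherwise time can be rescaled. It is also natural to ask that the system be built from simple elements, that its initial state need not be finely tuned, and that its answer be readable at low precision.\\

\noindent{\bf Computing with continuous dynamics}

Vergis, Steiglitz and Dickinson proposed that analog computers can always be simulated digitally with polynomial overhead in the resources they use~\cite{vsd}. Bournez, Gra\c{c}a and Pouly proved a statement of this kind for polynomial ODEs, whose trajectories of polynomial length decide exactly the class P~\cite{bgp}. The analog SAT solver of Ercsey-Ravasz and Toroczkai shows polynomial time in simulations, but its clause weights may grow exponentially~\cite{ert}.

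Less regular equations can do more. Kawamura constructed a Lipschitz ODE with a polynomial-time computable right-hand side and a PSPACE-complete solution~\cite{kawamura}. There the right-hand side is designed for the purpose and has exponentially fine structure, the initial value is exact, and the answer is an exponentially small number.\\

\noindent{\bf The memcomputing proposal}

Digital memcomputing machines (DMMs) were introduced by Traversa and Di Ventra~\cite{td}. Bearden, Pei and Di Ventra gave an explicit DMM for 3-SAT, with one voltage per variable and two bounded memories per clause~\cite{bpd}. It is recalled in Box~1. They observed power-law scaling on planted instances, and argued from topological field theory that the continuous time to solution is at most linear.

That argument is not a mathematical proof. Claims of this kind have been questioned~\cite{survey}, and simulations of a memcomputing solver on planted XORSAT instances scale exponentially~\cite{kowalsky}. We know of no proof of a polynomial worst-case time bound for a DMM, under any encoding of the input. We give one here, without altering the equations or their parameters.

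\begin{mdframed}
\noindent{Box 1. \bf The machine}

A formula is a list of $M$ clauses, each on three distinct variables. A clause may occur several times. Each variable $y$ has a voltage $v_y\in[-1,1]$, whose sign is its truth value. We call $h_y=(1+v_y)/2$ its {\it height}. The {\it deficits} of its two literals are $d(y)=1-h_y$ and $d(\bar y)=h_y$. For a clause $m$ let $C_m=\min_{\ell\in m}d(\ell)$, and call a literal {\it best} in $m$ if it attains this minimum. The signs satisfy the formula when all $C_m<1/2$.

Clause $m$ has a short-term memory $x_{s,m}\in[0,1]$ and a long-term memory $x_{l,m}\in[1,X]$. It pushes each of its literals towards truth with the {\it force}
\begin{equation}\label{force}
F_{m,\ell}=x_{l,m}x_{s,m}\min_{\ell'\in m\setminus\{\ell\}}d(\ell')+(1+\zeta x_{l,m})(1-x_{s,m})\,\theta_{m,\ell}\,C_m .
\end{equation}
The two summands are the gradient-like term and the rigidity term. In this notation the equations of Ref.~\cite{bpd} are
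\begin{equation}\label{dmm}
\dot v_y=\sum_{m\ni y}F_{m,y}-\sum_{m\ni\bar y}F_{m,\bar y},\qquad
\dot x_{s,m}=\beta(x_{s,m}+\epsilon)(C_m-\gamma),\qquad
\dot x_{l,m}=\alpha(C_m-\delta).
\end{equation}
A derivative that would carry a variable out of its range is set to zero. We use the published values
\[
\alpha=5,\quad\beta=20,\quad\gamma=\tfrac14,\quad\delta=\tfrac1{20},\quad\epsilon=10^{-3},\quad\zeta\in\{10^{-1},10^{-2},10^{-3}\},\quad X=10^4M .
\]

In Ref.~\cite{bpd}, $\theta_{m,\ell}$ is $1$ for best literals and $0$ for the others. To cover the different conventions at ties, we allow any measurable $\theta_{m,\ell}(t)\in[0,1]$ that vanishes off the best literals and has $\sum_\ell\theta_{m,\ell}\ge1$. A {\it trajectory} is an absolutely continuous path that satisfies Eqs.~(\ref{dmm}) almost everywhere for some such $\theta$. This includes all Carath\'eodory and Filippov solutions. Trajectories exist for all time from every state, since the right-hand side is upper semicontinuous with compact convex values on a box~\cite[Ch.~5]{aubin}.

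A {\it blank start} is any state with all $v_y<0$, all $x_{s,m}=0$ and all $x_{l,m}=1$.
\end{mdframed}

\noindent{\bf Results and discussion}

\begin{maintheorem}[3-SAT in polynomial continuous time]\label{sat}
There are a constant $c_0$ and a polynomial-time algorithm that turns any 3-SAT formula $\varphi(z)$ into a 3-SAT formula $\Phi(z,y)$, with $M$ clauses counted with repetition, such that:
\begin{enumerate}
\item[(i)] $z$ satisfies $\varphi$ if and only if $(z,y)$ satisfies $\Phi$ for some $y$;
\item[(ii)] if $\varphi$ is satisfiable, every trajectory of Eqs.~(\ref{dmm}) for $\Phi$ from a blank start has $\max_m C_m(t)\le1/10$ for all $t\ge c_0M\log M$.
\end{enumerate}
\end{maintheorem}

Only the signs of the initial voltages are prescribed, and only the signs of the final voltages are read. All variables are $O(M)$ and all their derivatives are $O(M^2)$, so the path to the solution has polynomial length. Reading the signs at time $c_0M\log M$ also decides whether $\varphi$ is satisfiable.

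The encoding can even dictate which solution is found.

\begin{maintheorem}[Polynomial space in polynomial continuous time]\label{pspace}
There is a polynomial-time algorithm that, given $\varphi(z_1,\dots,z_n)$ and closed quantified Boolean formulas $\Theta_1,\dots,\Theta_n$, outputs a formula $\Phi$ with property (i). If the truth values of $\Theta_1,\dots,\Theta_n$ satisfy $\varphi$, then the conclusion of (ii) holds. Moreover, for $t\ge c_0M\log M$ the voltage of $z_\nu$ is then at least $0.8$ if $\Theta_\nu$ is true, and at most $-0.8$ if it is false.
\end{maintheorem}

Theorem~\ref{sat} follows by letting $\Theta_\nu$ express that $\varphi$ is satisfiable and that bit $\nu$ of its lexicographically first solution is $1$. Such a formula can be written down in polynomial time, because deciding quantified Boolean formulas is PSPACE-complete~\cite{sm}. Taking $\varphi$ empty shows that predicting the output of the machine is PSPACE-hard. In particular, no integration scheme reproduces that output in polynomial time unless $\mathrm P=\mathrm{PSPACE}$.

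Our construction passes through exponentially small voltage differences. Some such fragility is unavoidable.

\begin{maintheorem}[Noise removes the advantage]\label{noise}
Add independent white noise of rational amplitude $\sigma\in(0,1]$ to each voltage, with reflection at $\pm1$. Given a formula and a rational initial state, let $p$ be the probability that $\max_mC_m(t)\le1/4$ at some time $t\le T$. A randomized algorithm finds a solution with probability at least $p-\vartheta$, in time polynomial in the input length, $T$, $1/\sigma$ and $1/\vartheta$.
\end{maintheorem}

Hence, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time encoding achieves Theorem~\ref{sat} with constant success probability under inverse-polynomial noise of this kind.\\

\noindent{\bf How the machine reaches the solution}

The proofs are in the Supplementary Material (SM). The added clauses hold most variables near FALSE, while a cascade of releases acts as a timer. Meanwhile the memories of one group of clauses reach their upper bounds. The differences between the voltages in that group then obey the equations of a leaky network of integrators and rectifiers, the rectifiers being supplied by the minimum in Eq.~(\ref{force}). The leak erases the initial voltages.

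The timer next injects a tiny impulse. Successive layers of the network insert new switching times midway between old ones, so a polynomial number of layers produces exponentially many pulses. These pulses run through all assignments and evaluate the quantifiers. The result is the sign of an exponentially small difference between two voltages. The rigidity term acts only on the best literal of a clause, however narrow its lead, and so it turns this sign into a Boolean value. A last signal from the timer lets all remaining clauses become satisfied.\\

\noindent{\bf Conclusions}

The noise-free equations of Ref.~\cite{bpd} can solve NP-complete and PSPACE-complete problems in polynomial continuous time with polynomially bounded variables. This does not establish the linear bound asserted there for formulas that are not re-encoded, nor convergence from arbitrary initial states. Our encoding has size of high polynomial degree and relies on all clauses having exactly the same gains, so it is not a practical solver. By Theorem~\ref{noise}, a superpolynomial advantage of these equations over randomized digital computers requires superpolynomially small voltage noise.

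\newpage
\section*{Supplementary Material}

\section{Outline of the Proofs}

\begin{itemize}
\item Section~\ref{s:rect} evaluates quantified Boolean formulas by a triangular {\bf rectifier network}.
\item Section~\ref{s:formula} defines the {\bf encoded formula} $\Phi$ and proves property (i).
\item Section~\ref{s:cells} shows how a variable is {\bf held} near FALSE and then {\bf released}.
\item Section~\ref{s:timer} shows that the {\bf timer} outlasts the saturation of the memories.
\item Section~\ref{s:net} shows that the saturated machine {\bf runs the rectifier network}.
\item Section~\ref{s:read} treats the {\bf readout} and completes the proof of Theorem~\ref{pspace}.
\item Section~\ref{s:noise} proves Theorem~\ref{noise} on {\bf noise}.
\end{itemize}

\section{Rectifier Networks}\label{s:rect}

We write $f_+=\max(f,0)$, coordinatewise for vectors, and $\int f$ for the function $t\mapsto\int_0^tf$.

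\begin{definition}[Programs]
A {\bf program} starts from the constant function $1$ on $[0,\infty)$. Each step forms either a linear combination of earlier functions with dyadic rational coefficients, or $\int f_+$ for an earlier function $f$. Its size is its length in bits.
\end{definition}

Plain integration is available, since $\int f=\int f_+-\int(-f)_+$. The function $f_+$ itself is not available. We therefore cannot double a frequency by folding, as is done in deep neural networks~\cite{telgarsky}, and use an identity between splines instead.

\subsection{Exponentially Many Pulses}

Let $q(t)=t_+^2/2$, and let $\Lambda(t)=q(t)-3q(t-1)+3q(t-2)-q(t-3)$ be the quadratic B-spline. It is nonnegative and supported on $[0,3]$. The function $\Xi(t)=\Lambda(t)-\Lambda(t+2)$ is supported on $[-2,3]$. It is nonpositive for $t\le0$, equals $t-\frac12$ on $[0,1]$, and equals $\Lambda(t)$ for $t\ge1$. Since $q(t)=q(t-1)+t-\frac12$ for $t\ge1$, we obtain
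\begin{equation}\label{knot}
(t-\tfrac12)_+=\Xi(t)_++2q(t-1)-3q(t-2)+q(t-3).
\end{equation}
We also use the window $\omega(t)=\Lambda(t)+\Lambda(t-1)+\Lambda(t-2)$. It takes values in $[0,1]$, is supported on $[0,5]$, equals $1$ on $[2,3]$, and has integral $3$.

To each word $w$ over $\{0,1,2,3\}$ we attach a local time by
\[
t_\emptyset=t-3,\qquad t_{wi}=32(t_w-2)-8i .
\]
For distinct words of the same length, the local times differ by a constant of absolute value at least $8$. The supports of $\omega(t_{w0}),\dots,\omega(t_{w3})$ lie in this order inside $\{2\le t_w\le3\}$.

\begin{lemma}[Window Trains]\label{trains}
For any product set $\mathcal E\subseteq\{0,1,2,3\}^k$, a program for $\Omega_{\mathcal E}=\sum_{w\in\mathcal E}\omega(t_w)$ can be written down in time polynomial in $k$.
\end{lemma}

\begin{proof}
Put $H_{\mathcal E}^c=\sum_{w\in\mathcal E}q(t_w-c)$. It suffices to produce these functions for the integers $c\in[-2,7]$, and we use induction on $k$. For $k=0$ we have $q(t-3-c)=\int(t-3-c)_+$.

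Let $\eta\le1$ be a power of $2$, and suppose that $H_{\mathcal E}^{c+j\eta}$ is available for $j=-2,\dots,3$. A linear combination of these functions is $\sum_w\Xi((t_w-c)/\eta)$. Its summands have disjoint supports, so the positive part may be taken term by term. Summing Eq.~(\ref{knot}) over $w$ and integrating gives $H_{\mathcal E}^{c+\eta/2}$, up to a factor that is a power of $2$.

Thus a grid of available values $c$ with mesh $\eta$ can be refined to mesh $\eta/2$, at the loss of $2\eta$ at each end. Five rounds give all multiples of $1/32$ in $[15/8,25/8]$. For $\mathcal D\subseteq\{0,1,2,3\}$ and integers $c\in[-2,7]$ we have
\[
H^c_{\mathcal E\times\mathcal D}=32^2\sum_{i\in\mathcal D}H_{\mathcal E}^{2+(8i+c)/32},
\]
and all terms on the right are available. Each level costs $O(1)$ steps with coefficients of $O(k)$ bits.
\end{proof}

\subsection{Evaluating Quantifiers}

The next proof visits each branch of the formula twice, so that the second visit erases the first. This device is due to Kawamura~\cite{kawamura}.

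\begin{lemma}\label{qbf}
From a closed quantified Boolean formula $\Theta$ one can compute in polynomial time a program whose output equals $\pm\mathcal A$ for all $t\ge6$. The sign is positive exactly when $\Theta$ is true, and $\mathcal A\ge2^{-\mathrm{poly}(|\Theta|)}$.
\end{lemma}

\begin{proof}
We may assume that $\Theta=\forall p_1\exists p_2\cdots\exists p_\kappa\,\psi$, with strictly alternating quantifiers and $\psi$ in conjunctive normal form. Read the digits $0,3$ as FALSE and $1,2$ as TRUE. Let $\mathrm{val}(w)$ be the value of $\psi$ when $|w|=\kappa$, and put $\mathrm{val}(w)=\mathrm{NOR}(\mathrm{val}(w0),\mathrm{val}(w1))$ for shorter words. Two levels of NOR form an AND of ORs, so $\mathrm{val}(\emptyset)$ is the value of $\Theta$.

For $k=\kappa,\dots,1$ we construct a pulse $\pi_k\ge0$, supported in $[0,5]$, together with the functions
\[
U_{k,i}=\int\sum_{w}\pi_k(t_w),\qquad V_{k,i}=\int\sum_{w}\mathrm{val}(w)\,\pi_k(t_w)\qquad(0\le i\le3).
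\]
The sums run over the set $\mathcal E_{k,i}$ of words of length $k$ that end in $i$. Let $\mathcal A_k$ be the integral of one pulse $\pi_k(t_w)$ with respect to $t$.

We begin with $\pi_\kappa=\omega$, so that $\mathcal A_\kappa=3\cdot32^{-\kappa}$ and $U_{\kappa,i}=\int\Omega_{\mathcal E_{\kappa,i}}$. The words that falsify a given clause of $\psi$ form a product set $\mathcal F$. Hence $V_{\kappa,i}=\int(\Omega_{\mathcal E_{\kappa,i}}-\sum_{\mathcal F}\Omega_{\mathcal F})_+$ is available by Lemma~\ref{trains}.

Suppose level $k+1$ has been built, and drop this index from $U$ and $V$. Then $U_1-U_2=\sum_{|w|=k}\pi_k(t_w)$ for a pulse $\pi_k$ that rises to $\mathcal A_{k+1}\le1$ during child $1$ and returns to zero during child $2$. It is supported in $[2,3]$, and $\mathcal A_k=8\cdot32^{-k-1}\mathcal A_{k+1}$. Likewise $V_1-V_2=\sum\mathrm{val}(w1)\pi_k(t_w)$. The function $V_0-V_3$ is nonnegative, and equals $\mathrm{val}(w0)\mathcal A_{k+1}$ on the support of $\pi_k(t_w)$. Therefore
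\[
Y_k=(U_1-U_2)-(V_1-V_2)-(V_0-V_3)\quad\text{satisfies}\quad (Y_k)_+=\sum_{|w|=k}\mathrm{val}(w)\pi_k(t_w).
\]
If $k\ge1$, put $\Omega=\sum_{j\ne i}\Omega_{\mathcal E_{k,j}}$. Then $U_{k,i}=\int(U_1-U_2-\Omega)_+$ and $V_{k,i}=\int(Y_k-\Omega)_+$. If $k=0$, output $2\int(Y_0)_+-\int(U_1-U_2)$. For $t\ge6$ this equals $\pm\mathcal A_0$, and $\mathcal A_0\ge2^{-O(\kappa^2)}$.
\end{proof}

\begin{proposition}[Small Integer Weights]\label{network}
Given $\Theta_1,\dots,\Theta_n$, one can compute in polynomial time a strictly lower triangular $R\times R$ matrix $W$ and numbers $c_{ij}$, all entries being integers in $[-3,3]$, with the following properties. The last $n$ columns of $W$ vanish. For $t\ge6$, the solution of
\begin{equation}\label{ideal}
\dot\xi=W\xi_+,\qquad \xi_i(0)=\sum_{j=0}^Rc_{ij}4^{-j}
\end{equation}
has $\xi_{R-n+\nu}\ge4^{-R}$ if $\Theta_\nu$ is true, and $\xi_{R-n+\nu}\le-4^{-R}$ otherwise.
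\end{proposition}

\begin{proof}
Concatenate the programs of Lemma~\ref{qbf}. Let $f_1,\dots,f_r$ be the arguments of the integration steps in order, followed by the $n$ outputs. Expanding the linear combinations gives $f_i=c_i+\sum_{j<i}w_{ij}\int(f_j)_+$, with dyadic coefficients of polynomial length. After multiplying $f_i$ by $2^{-ip'}$ for a suitable $p'$ of polynomial size, all coefficients have absolute value less than $1$.

Write $w_{ij}=\sum_{l=1}^pw_{ijl}4^{-l}$ with integers $|w_{ijl}|\le3$. The functions $\xi_{i,k}=4^{-k}f_i$, for $0\le k\le(r-i)p$, satisfy the closed system
\[
\dot\xi_{i,k}=\sum_{j<i}\sum_lw_{ijl}\,(\xi_{j,k+l})_+ .
\]
List the outputs last. Finally, prepend zero coordinates until $R$ is large enough for the initial values and for the bound $4^{-R}$.
\end{proof}

\begin{remark}
By further padding we assume that $R$ exceeds the size of $\varphi$ and any constant needed below. The notation $o(1)$ refers to $R\to\infty$, uniformly over inputs and trajectories. The letter $c$ denotes positive constants that depend only on the parameters in Box~1.
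\end{remark}

\section{The Encoded Formula}\label{s:formula}

\subsection{The Driven Network}

The machine will run a leaky version of Eq.~(\ref{ideal}), with extra nodes that deliver the initial values. It has two external inputs $E$ and $I$, a leak rate $\mu$, and a rescaled time $u$, all identified in Section~\ref{s:net}. With $J=R^2$ and $0\le j\le R$, its nodes obey
\begin{equation}\label{driven}
\begin{split}
(\partial_u+\mu)\,\eta_{j,1}&=E,\qquad (\partial_u+\mu)\,\eta_{j,l+1}=w_{j,l}\,(\eta_{j,l})_+\quad(1\le l<J),\\
(\partial_u+\mu)\,\Gamma&=I,\qquad\ (\partial_u+\mu)\,\Gamma_j^\pm=I\pm(\eta_{j,J})_+,\\
(\partial_u+\mu)\,\chi_i&=\sum_kW_{ik}(\chi_k)_++\sum_jc_{ij}\big[(\Gamma_j^+)_+-2\Gamma_++(\Gamma_j^-)_+\big].
\end{split}
\end{equation}
Here $w_{j,l}=2$ for $l\le R-j$, and $w_{j,l}=1$ otherwise. We number all nodes so that each is driven only by earlier ones, with the $n$ outputs $\chi_{R-n+\nu}$ last.

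\subsection{Cells and Keys}

\begin{definition}
A {\bf key} is a variable that never occurs negated. A {\bf cell} is a variable $y$ equipped with $D_y$ identical {\bf bias clauses} $(y\vee\cdot\vee\cdot)$ and $K_y$ identical {\bf springs} $(\bar y\vee\cdot\vee\cdot)$. The remaining literals in these clauses are unnegated and are called its {\bf partners}. We put $\rho_y=D_y/(\zeta K_y)$ and call the cell {\bf weak} if $\rho_y\le10^{-5}$.
\end{definition}

Node $i$ gets three cells $P_i,Q_i,Q_i'$, except that an output node has no $Q_i'$. One further cell, the {\it sink}, is numbered after all nodes. These are the {\it network cells}. The table lists all cells. Each $o$ stands for a fresh key used by a single cell. The $f_k,f_k'$ are keys, and $k_*=\lceil c_1\log R\rceil\le R$ for a large constant $c_1$ fixed in Section~\ref{s:timer}. The cells $b_1,b_2,b_3$ share one block of bias clauses $(b_1\vee b_2\vee b_3)$.

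\begin{center}
\begin{tabular}{l|l|l|l|l}
cell & role & bias partners & spring partners & $\rho$\\ \hline
$z_\nu$ & variable of $\varphi$ & $b_1,b_2$ & $P$ of output $\nu$, and $o$ & $10^{-5}$\\
network cells & computation & $g,b_1$ & $g,o$ & in $[0.059,0.06]$\\
$s$ & start signal & $b_1,b_2$ & $f_{k_*-2},f'_{k_*-2}$ & $10^{-5}$\\
$g$ & read signal & $b_1,b_2$ & $f_{k_*-1},f'_{k_*-1}$ & $10^{-5}$\\
$a_k\ (1\le k\le k_*)$ & timer & $b_1,b_2$ & $f_k,f_k'$ & $10^{-7}$\\
$e_k\ (1\le k<k_*)$ & timer & $b_1,b_2$ & $f_k,f_k'$ & $10^{-9}$\\
$b_1$ & ground & $b_2,b_3$ & $f_{k_*},f'_{k_*}$ & $10^{-5}$\\
$b_2,b_3$ & ground & the other two $b_i$ & $o,o$ (distinct) & $10^{-5}$
\end{tabular}
\end{center}

\subsection{The Clauses}

The clauses are introduced in seven steps, and $M_j$ denotes their total number after step $j$. Clauses that would mention a missing $Q_i'$ are omitted.

\begin{enumerate}
\item Take the clauses of $\varphi$, and add the following.
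\begin{itemize}
\item {\it Couplings.} For each unit of positive weight from node $j$ to node $i$ in Eq.~(\ref{driven}), add
\[
(Q_j\vee Q_j'\vee P_i),\qquad(P_j\vee Q_j\vee Q_i),\qquad(P_j\vee Q_j\vee Q_i').
\]
The first two cells of a coupling are its {\it leading pair}. For a unit of negative weight, exchange the leading pairs $\{Q_j,Q_j'\}$ and $\{P_j,Q_j\}$. Then add couplings whose third cell is the sink, until every pair of cells within a node leads the same number $A\ge1$ of couplings.
\item {\it Inputs.} If node $i$ has input $E$ or $I$, add $(P_i\vee b_1\vee b_2)$. If it has input $I$, also add two copies each of $(Q_i\vee s\vee b_1)$ and $(Q_i'\vee s\vee b_1)$.
\item {\it Lifts.} For each output node add $(P_i\vee b_1\vee b_2)$ and $(Q_i\vee b_1\vee b_2)$.
\end{itemize}
\item Add the bias clauses and springs of each $z_\nu$, with $D=M_1^3$.
\item For each output node add $M_2^3$ {\it sense clauses} $(\bar P_i\vee\bar Q_i\vee\bar g)$.
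\item Give the network cells numbered $i$ the multiplicities $K=10^3M_3^3/\zeta$ and $D=60M_3^3-3iM_3$.
\item Give $s$, $g$ and each $a_k$ the multiplicity $D=M_4^3$. Add $\zeta K_{a_k}/4$ {\it triggers} $(a_k\vee\bar e_{k-1}\vee b_1)$ for each $k$, where $\bar e_0$ stands for the literal $b_2$.
\item Give each $e_k$ the multiplicity $D=M_5^3$.
\item Give $b_1,b_2,b_3$ the multiplicity $D=M_6^3$.
\end{enumerate}

The formula $\Phi$ consists of $B=M_7^4$ copies of this list. Thus $R\le M_1$ and $M=BM_7\le R^{O(1)}$, with an exponent independent of $c_1$.

Setting $g$ to FALSE and every other new variable to TRUE satisfies all clauses outside $\varphi$, whatever $z$ is. This proves property (i).

From now on we fix a trajectory from a blank start. Identical clauses have identical memories, and we average $\theta$ over them. Hence $2\dot h_y$ is $B$ times the net force from one copy of the list. Every force is at most $\min(1.1x_l,X)$, and every $x_l$ is at most $\min(1+5t,X)$. Apart from its own bias clauses, springs and (for $a_k$) triggers, a cell $y$ lies in only $o(D_y)$ clauses of the list.

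\section{Dynamics of a Cell}\label{s:cells}

\begin{lemma}[Start-up]\label{startup}
At time $t_*=B^{-2/3}$ every cell has height at most $0.04$, and every key has deficit at least $0.49$. Every clause containing a negated cell has $x_s=0$, and all $x_l$ equal $1+o(1)$.
\end{lemma}

\begin{proof}
For $t\le t_*$ all clauses have $x_s\le t$ and $x_l=1+o(1)$. The gradient-like forces on any variable therefore total at most $2M_7t=o(1)$.

Initially each $\bar y$ is the only best literal in the springs of $y$. While this remains so, keys receive no rigidity force and rise by at most $BM_7t^2=o(1)$. A cell with $h_y\ge0.04$ is pulled down by a force of at least $(1+\zeta-o(1))\,0.04K_y$. It is pushed up by at most $(1+\zeta)\,0.026K_y$, the worst case being $a_k$ with its triggers. Hence $h_y(t)\le\max(h_y(0)-Bt,\,0.04)$. Since $Bt\ge BM_7t^2$, the heights of a cell and of any spring partner keep a sum less than $1$. So $\bar y$ remains the only best literal up to $t_*$.

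From time $1/B$ on, a clause with a negated cell has $C\le0.04$. Its $x_s$ then falls at rate at least $4\epsilon$ and vanishes by time $O(1/B)$.
\end{proof}

\begin{definition}[Holding]
A cell $y$ is {\bf held} up to time $T$ if the following conditions are met on $[t_*,T]$. Its bias partners have height at most $0.055$. Each spring partner has deficit greater than $h_y$, with equality also allowed for keys. If $y=a_k$, its triggers exert no force on it.
\end{definition}

For a given cell, let $L$ be the long-term memory of its bias clauses. Let $S$ be $1/\zeta$ plus the long-term memory of its springs, so that $S\ge11$. Put $r=\rho L/S$.

\begin{lemma}[Held Cells]\label{hold}
Let $y$ be held up to $T$. On $[t_*,T]$ we have $h_y<0.248$, and the springs of $y$ have $x_s=0$. For $0.8\le t\le T$ its bias clauses have $x_s=1$, and
\begin{equation}\label{track}
L\ge\min(3t,X),\qquad r\ge c,\qquad 0.94\,r\le h_y\le1.01\,r .
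\end{equation}
Moreover, the following hold on $[t_*,T]$.
\begin{enumerate}
\item[(a)] If $y$ is weak, then $r\le0.0535$, $h_y\le0.0541$ and $S\le1/\zeta+2+21\rho L$.
\item[(b)] If $y$ is a network cell, then $h_y>0.055$ for $t\ge10^5$, and its springs have $x_l=X$ for $t\ge41X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $h=h_y$. We argue up to the first time that $h=1/4$, and the bounds will show that there is none. The springs have $C=h<\gamma$, so their $x_s$ stays zero. The bias clauses have $C\ge3/4$. Hence their $x_s$ reaches $1$ by time $t_*+\frac1{10}\log1001<0.7$, and $L\ge\min(3t,X)$. Comparing growth rates gives $S\le L+1/\zeta+1$, so $r\ge c$. Every long-term memory in the formula is $O(L)$. Therefore
\begin{equation}\label{cell}
2\dot h=B\zeta K_yS\,\big(p(t)\,r-\theta h\big),
\end{equation}
where $p\le1.1+o(1)$ always, and $0.945-o(1)\le p\le1+o(1)$ for $t\ge0.7$.

Here $\theta=1$ unless $\bar y$ is tied with a key. Almost everywhere on the set of ties, $\dot h$ equals the derivative of the deficit of each tied key. One of these keys has rigidity coefficient at least $(1-\theta)/2$. So almost everywhere either $\theta\ge0.999$ or $\dot h\le-cBh$.

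For $t\le0.8$ we have $r\le0.06\cdot5/11<0.028$, so $h$ stays at most $0.04$ and $S$ does not grow. Since $|\dot r|\le6r$ while $h$ relaxes at rate at least $cB$, the bounds on $h$ in Eq.~(\ref{track}) hold from time $0.8$ on.

If the springs have $x_l=X$, then $r\le\rho$. Otherwise, whenever $h>\delta$,
\[
S\dot r=\rho\dot L-r\dot S\le5\rho\,(0.95-h)-5r\,(h-0.05).
\]
Insert $h\ge0.94r$. For a weak cell the right side is negative at $r=0.0535$, because $4.75\cdot10^{-5}<7.7\cdot10^{-5}$. For a network cell it is negative at $r=0.245$, because $0.216<0.220$. So $r$ never exceeds these values, which gives $h\le0.0541$ and $h<0.248$ respectively.

If $S>21\rho L$, then $h<\delta$ and $S$ does not increase. As $L$ is nondecreasing, this completes (a). For a network cell and $t\ge10^5$ we have $h\ge0.94\cdot0.059\,L/(L+1001)>0.055$. The memory of its springs then grows at rate at least $1/40$ until it reaches $X$. This proves (b).
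\end{proof}

\begin{remark}
A private key $o$ receives no force while the springs containing it have $C<1/4$. It keeps deficit at least $0.49$, so it never interferes with holding.
\end{remark}

\begin{lemma}[Release]\label{release}
Let $y$ be a weak cell, not one of the $a_k$, that is held up to $T\ge1$, and put $L_0=L(T)$. Suppose that from $T$ on the smaller deficit $d$ of its spring partners is nonincreasing and at most $0.0541$. Then the following hold for as long as its bias partners have height at most $0.055$.
\begin{enumerate}
\item[(a)] On $[T,T+0.1]$ we have $2\dot h_y\ge BD_yL_0/2$ whenever $d<h_y<1$.
\item[(b)] If $d\le M^{-3}$ from time $T+o(1)$ on, then $h_y$ reaches $1$ at time $T+o(1)$ and stays at least $0.99$ until $T+L_0+3000$.
\end{enumerate}
\end{lemma}

\begin{proof}
The springs keep $x_s=0$. They exert no force on $y$ when $h_y>d$, and a total force $o(1)$ when $d\le M^{-3}$. On $[T,T+0.1]$ the bias clauses have $x_s\ge0.6$ and $x_l\ge0.97L_0$, so each exerts at least $0.54L_0$. All other clauses together exert $o(D_yL_0)$. This gives (a) and the first part of (b).

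Up to $T+L_0+3000$ the bias clauses have $x_l\ge\max(1,\,L_0-(L_0+3000)/4)\ge cL_0$, while all long-term memories are $O(L_0)$. If $1/2\le h_y\le0.99$, then $y$ is the only best literal of its bias clauses. Each of them then exerts at least $0.01\zeta x_l$, whatever its $x_s$ is. Their total exceeds all opposing forces, so $h_y$ cannot fall below $0.99$.
\end{proof}

\section{The Timer}\label{s:timer}

Put $d_k=\min(d(f_k),d(f_k'))$, which is nonincreasing. Let $t_0=0$, and define
\[
t_k=\inf\{t\ge t_*:\ h_y(t)>d_k(t)\text{ for some cell }y\ne a_k\text{ with spring partners }f_k,f_k'\}.
\]
We write $T_s,T_g,T_b$ for $t_{k_*-2},t_{k_*-1},t_{k_*}$.

\begin{proposition}[Timing]\label{timer}
For a suitable constant $c_1$,
\[
T_s\ge100X,\qquad T_b=O(X\log R),\qquad cX\le T_g-T_s\le10^{-5}X,\qquad cX\le T_b-T_g\le10^{-5}X .
\]
The cell $s$ is held up to $T_s$, the cell $g$ up to $T_g$, and $b_1,b_2,b_3$ up to $T_b$. For $k<k_*$ we have $d_k\le M^{-3}$ from time $t_k+o(1)$ on.
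\end{proposition}

\begin{proof}
{\it Order of events.} The cells $b_i$ are held up to $T_b$. Indeed, the condition on their bias partners propagates by continuity, since $0.0541<0.055$. Hence each cell $y\ne a_k$ with keys $f_k,f'_k$ is held up to $\min(t_k,T_b)$. During this period these keys receive no force until $h_{a_k}$ reaches $1/4$. So $t_k$ can be finite and at most $T_b$ only if $h_{a_k}$ has reached $1/4$ earlier.

While $e_{k-1}$ is held, the triggers of $a_k$ have $x_s=0$ and best literal $\bar e_{k-1}$. Then $a_k$ is held too and stays below $1/4$. Descending from $k_*$, we obtain $t_1\le\dots\le t_{k_*}$, and $a_{k+1}$ is held up to $t_k$ for $k\ge1$.

Fix $k\ge0$ with $t_k$ finite and $k<k_*$. We treat the stages in increasing order. Let $h,L,S,K,\rho$ refer to $a_{k+1}$, let $x$ be the long-term memory of its triggers, and put $S_0=S(t_k)$.

{\it Lower bound on the delay.} While $h<1/4$,
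\[
2\dot h\le B\zeta K\,(1.1\rho L+0.275\,x-Sh).
\]
For $k=0$ and $t\le1$ the ratio $(1.1\rho L+0.275x)/S$ is below $0.2$, so $t_1\ge1$. Let $k\ge1$. On $[t_*,t_k]$ the triggers have the same $C$ as the springs of $e_k$. Lemma~\ref{hold}(a) gives $S_0\ge18\cdot10^{-7}L$ and $x\le2+42\cdot10^{-9}L+o(1)\le S_0/4$ at time $t_k$. The ratio is thus at most $0.13$ at $t_k$. Long-term memories change at speed at most $5$, so it stays below $0.2$ for a time $S_0/100$. Hence $t_{k+1}-t_k\ge S_0/100$.

{\it Collapse of $d_k$.} Let $k\ge1$. At $t_k$ we have $d_k\le0.0541$, and arbitrarily soon afterwards some cell $y\neq a_k$ with these keys has $h_y>d_k$. By Lemma~\ref{release}(a) this inequality persists until $t_k+0.1$. Only keys are then best in the springs of $y$, so $\dot d_k\le-Bd_k/4$. Thus $d_k\le M^{-3}$ from time $t_k+o(1)$ on, and Lemma~\ref{release}(b) applies to $e_k$.

{\it Upper bound on the delay.} Suppose that $t_{k+1}>t_k+2S_0$. Note that $2S_0\le2004+42\cdot10^{-7}L(t_k)$. So on the interval $\mathcal I_0=[t_k+1,t_k+2S_0]$ the literals $\bar e_k$ and $b_1$ have deficit at least $0.94$. On $\mathcal I_0$ we also have $d_{k+1}\ge c$, by Eq.~(\ref{track}) and the definition of $t_{k+1}$.

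A key never descends, so the time integral of any force on it is at most $2/B$. Apply this to the springs of $a_{k+1}$. First, the times in $\mathcal I_0$ with $h>d_{k+1}$ have measure $O(1/B)$. Second, $\int_0^\infty x_sC\,dt\le2/B$. Since $\frac{d}{dt}x_s^2\le41x_sC$, these springs have $x_s=O(B^{-1/2})$ at all times. Integrating $\frac{d}{dt}\log(x_s+\epsilon)\ge\beta(C-\gamma)$ now gives $\int_{\mathcal I}C\le|\mathcal I|/4+o(1)$ for every interval $\mathcal I$. Consequently
\begin{equation}\label{average}
S(t)\le S_0+(t-t_k)+o(1),\qquad \int_{\mathcal I}h\,dt\le\frac{|\mathcal I|}4+o(1)\quad\text{for all intervals }\mathcal I\subseteq\mathcal I_0 .
\end{equation}
The triggers have $C\ge0.94-h$ on $\mathcal I_0$. By Eq.~(\ref{average}), from time $t_k+2$ on they have $x_s\ge1-o(1)$ and $x\ge3.2(t-t_k-1)-o(1)$. On the last unit of time in $\mathcal I_0$ they therefore push $a_{k+1}$ with total force at least
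\[
\tfrac14\zeta K\cdot0.93\cdot3.2\,(2S_0-2)\ge1.35\,\zeta KS_0 .
\]
The springs pull back with at most $\zeta KS_0(3h+o(1))$. So $h\ge0.4$ on all but $o(1)$ of that unit interval, contradicting Eq.~(\ref{average}). Hence $t_{k+1}-t_k\le2S_0$.

{\it Conclusion.} We have shown that $1\le t_1=O(1)$ and $c\min(t_k,X)\le t_{k+1}-t_k\le10^{-5}X$. Thus $t_k$ exceeds $100X$ after $O(\log X)=O(\log R)$ stages, which fixes $c_1$.
\end{proof}

\section{The Computation}\label{s:net}

We use the fast time $u=BX(t-50X)/2$. In these units, $dh_y/du$ is the net force from one copy of the list divided by $X$.

By Proposition~\ref{timer} and Lemma~\ref{release}, $h_s$ passes $0.055$ at time $T_s+o(1)$. It then climbs monotonically to $1$ within fast time $2/M_4^3$. It stays there, since no clause pulls it down. Similarly, $h_g$ passes $0.055$ at a time $T_g'=T_g+o(1)$ and climbs to $1$ with $dh_g/du\ge M_4^3/2$. A network cell has speed at most $M_4$, so it moves by at most $2/M_4^2$ during the climb of $g$.

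The network cells are held up to $T_g'$. While they are below $1/4$, the $z_\nu$ are held as well, and the springs of the $z_\nu$ exert no force on them. On $[10^5,T_g']$ the only best literal of each sense clause is $\bar g$, so sense clauses exert no force on them either. For output $\nu$, let $T^\nu$ be the moment in the climb of $g$ at which $h_g$ reaches the lower of the two cells of that output.

\begin{lemma}[Emulation]\label{emulate}
Put $\lambda=K(1+\zeta X)/X$, with $K$ as in step 4, and $\mu=\lambda-A\in[2,M_4]$. On $[50X,T^\nu]$ the differences $h_{P_i}-h_{Q_i}$ of all non-output nodes and of output $\nu$ satisfy Eq.~(\ref{driven}), up to errors of size at most $M_1e^{-\mu u}$ on the right-hand sides. The inputs are
\[
E=\min(d(b_1),d(b_2))\in[0.945,1],\qquad I=E-2Z .
\]
Here $Z\in[0,1]$ is the same function for all nodes. It is at least $0.945$ before the climb of $s$ and zero after it.
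\end{lemma}

\begin{proof}
By Lemma~\ref{hold}, from time $41X$ on the springs of network cells have $x_s=0$ and $x_l=X$. Their bias clauses, the couplings, the lifts and the clauses $(P_i\vee b_1\vee b_2)$ have $x_s=1$ and $x_l=X$. The same holds for the clauses containing $s$ and a network cell until $d(s)<1/4$. After that these clauses all have $C=d(s)$, so their memories remain equal. Each therefore exerts the same force $XZ$ on its network cell, and $Z$ has the stated properties.

On $[41X,T_g']$ a network cell obeys
\[
\frac{dh_y}{du}=D_y\min(d(g),d(b_1))-\lambda h_y+(\text{a term in }[0,M_1]).
\]
The multiplicities $D_y$ decrease by $3M_3$ from one node to the next. So from time $50X$ on, every cell of a node exceeds every later network cell by at least $M_3/\lambda\ge1/M_4$. This order, and the saturated memories just listed, persist up to $T^\nu$.

It follows that a coupling with leading pair $\{y,y'\}$ contributes $1-h_{y'}$ to $dh_y/du$. It contributes $1-\max(h_y,h_{y'})$ to the speed of its third cell. Every pair leads $A$ couplings, so the contributions of the first kind lower the leak rate of each difference within a node from $\lambda$ to $\mu$. All other forces on $Q_i$ and $Q_i'$ agree, and hence $|h_{Q_i}-h_{Q_i'}|\le e^{-\mu u}$.

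A unit of positive weight from $j$ to $i$ thus adds to the derivative of $h_{P_i}-h_{Q_i}$ the amount
\[
\max(h_{P_j},h_{Q_j})-\max(h_{Q_j},h_{Q_j'}),
\]
which is within $e^{-\mu u}$ of $(h_{P_j}-h_{Q_j})_+$. A unit of negative weight adds the opposite. Bias clauses and lifts cancel, and the input clauses give $E$ or $I$.
\end{proof}

\begin{proposition}[Correct Signs]\label{signs}
At time $T^\nu$, the difference $h_P-h_Q$ of output $\nu$ is positive if $\Theta_\nu$ is true and negative otherwise.
\end{proposition}

\begin{proof}
We use the following estimate, proved by induction along the nodes. Take a strictly triangular rectifier system without leak, with $N$ nodes and absolute row sums at most $M$. If the initial values and the forcing terms are changed by at most $\varepsilon$, then the solution at time $u$ changes by at most
\begin{equation}\label{stable}
\varepsilon\,(1+u)(1+Mu)^{N}.
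\end{equation}
Multiplication by $e^{\mu u}$ removes the leak from Eq.~(\ref{driven}), because the positive part is positively homogeneous. All times $u$ below are at most $M^{O(1)}$.

{\it A reference solution.} Consider the exact solution of Eq.~(\ref{driven}) with the same functions $E$ and $I$ and the following initial values. The $\eta_{j,l}$ start at their equilibrium values for $E\equiv1$, and
\[
\Gamma(0)=-1/\mu,\qquad\Gamma_j^\pm(0)=\Gamma(0)\pm\eta_{j,J}(0)/\mu,\qquad\chi(0)=0 .
\]
The $\eta_{j,l}$ stay positive. By linearity $\Gamma_j^\pm=\Gamma\pm2^{-j}\eta$ for a single function $\eta(u)$. With $\bar\eta=2^R\mu^{-J-1}$, it satisfies $0.9\bar\eta\le\eta\le\bar\eta$ and $|d\eta/du|\le\mu\bar\eta$. The bracket in the last line of Eq.~(\ref{driven}) is therefore
\[
\Delta_j=(2^{-j}\eta-|\Gamma|)_+ .
\]

Before the climb of $s$ we have $I\le-0.89$, and the climb lasts a fast time $o(1/\mu)$. So $-2/\mu\le\Gamma\le-1/(2\mu)$ until the climb is over. Afterwards $I=E$. Then $\Gamma$ crosses zero within fast time $O(1/\mu)$, at a time $u_0$, and it has slope at least $0.9$ whenever $|\Gamma|\le\bar\eta$. Thus every $\Delta_j$ vanishes outside $|u-u_0|\le2\bar\eta$.

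The function $E$ is $M_7$-Lipschitz in $u$. On this short interval, $d\Gamma/du$ and $\eta$ are therefore constant up to a relative error $O(M\bar\eta)$. Hence
\[
\int\Delta_j\,du=4^{-j}\,\Upsilon\,\big(1+O(M\bar\eta)\big),\qquad\Upsilon=\eta(u_0)^2/E(u_0).
\]
Put $\tilde\chi=e^{\mu(u-u_0)}\chi/\Upsilon$. At time $u_0+2\bar\eta$ this vector equals $\xi(0)+O(M\bar\eta)$, and from then on it obeys the differential equation in Eq.~(\ref{ideal}). By Eq.~(\ref{stable}) with $N=R$, it differs from $\xi(u-u_0-2\bar\eta)$ by at most
\[
M^{O(R)}\bar\eta\le R^{O(R)}2^{-R^2}=o(4^{-R}).
\]

{\it The actual solution.} By Lemma~\ref{emulate} and Eq.~(\ref{stable}) with $N\le M_1$, the actual differences are within $M^{O(M_1)}e^{-\mu u}$ of the reference solution. In the normalization of $\tilde\chi$ this error is $M^{O(M_1)}e^{-\mu u_0}/\Upsilon$. Now $\Upsilon\ge M^{-O(M_1)}$, and $u_0\ge B$ because $T_s\ge100X$. So this error is also $o(4^{-R})$.

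At time $T^\nu$ we have $u-u_0\ge7$, since $T_g-T_s\ge cX$. Proposition~\ref{network} gives the claim.
\end{proof}

\section{Readout and Convergence}\label{s:read}

\begin{lemma}[Amplification]\label{amplify}
Let $y_+$ be the higher and $y_-$ the lower cell of output $\nu$ at time $T^\nu$. On $[T_g+o(1),T_b+10]$ we have $h_g=1$, $h_{y_+}=1$ and $h_{y_-}\le0.01$. From the end of the climb of $g$ until $T_b+10$, every network cell other than the cells $y_-$ is nondecreasing, and the cells $y_-$ stay below $1/4$.
\end{lemma}

\begin{proof}
On $[10^5,T_g]$ the sense clauses have the same $C$ as the springs of $g$. By Lemma~\ref{hold}(a) their long-term memory at $T_g$ is at least $1.8\cdot10^{-4}X-O(1)$. It decays at rate at most $1/4$, so it exceeds $10^{-4}X$ until $T_b+10$. Their $x_s$ stays zero while $h_{y_-}<1/4$. Whenever $\bar y_-$ is their only best literal and $h_{y_-}\ge0.01$, they pull $y_-$ with total force at least $cM_2^3X$. This is far more than the total force $M_1X$ that couplings and lifts can exert.

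Put $\Delta=h_{y_+}-h_{y_-}$, which is positive at $T^\nu$. In the rest of its climb, $g$ stays above $y_-$. The bias clauses of $y_+$ and $y_-$ exert equal forces, since their memories are saturated until $d(g)<1/4$ and have $C=d(g)$ afterwards. The springs of $y_+$ act only when those of $y_-$ act in full, so springs contribute at least $-\lambda\Delta$ to $d\Delta/du$. The sense clauses pull only on $y_-$ and outweigh all remaining forces. Hence $d\Delta/du\ge-\lambda\Delta$, and $\Delta$ stays positive.

Once $h_g=1$, the bias clauses and springs of network cells exert no force on those cells. Only a sense clause can now lower a network cell or $g$. The sense clauses bring $y_-$ down to $0.01$ in time $o(1)$ and keep it at or below that height. So $\bar y_-$ remains their only best literal, and they lower no other variable. The lift of $y_+$ keeps $x_s\ge0.6$ for a time $0.1$, and raises $y_+$ to $1$ in time $o(1)$.
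\end{proof}

\begin{proof}[Proof of Theorem~\ref{pspace}]
Property (i) and the polynomial size of $\Phi$ were established in Section~\ref{s:formula}. Assume that the truth values of the $\Theta_\nu$ satisfy $\varphi$.

{\it Writing the answer.} If $\Theta_\nu$ is false, the cell $P$ of output $\nu$ is $y_-$, by Proposition~\ref{signs}. Then $z_\nu$ is held up to $T_b$. If $\Theta_\nu$ is true, then $P$ is $y_+$, and $z_\nu$ is held until $d(P)$ falls to $h_{z_\nu}$. Lemma~\ref{release}(b), with $L_0=X$, gives $h_{z_\nu}\ge0.99$ on $[T_g+1,T_b]$. On that interval every clause of $\varphi$ has $C\le0.055$, so it has $x_s=0$ at time $T_b$.

{\it Releasing the ground.} At $T_b$ the cells $b_2$, $b_3$ and the false $z_\nu$ have $L=X$ and $r\le0.0535$. Over the next ten units of time their $S$ changes by a factor $1+o(1)$, and each bias clause exerts at most $X$. So their heights stay at most $0.055$. The true $z_\nu$ do not descend, because every clause containing $\bar z_\nu$ has $x_s=0$ and a better literal.

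The collapse argument in Proposition~\ref{timer} now applies to $d_{k_*}$. By Lemma~\ref{release}, $b_1$ reaches height $1$ at time $T_b+o(1)$. No clause pulls it down again.

{\it All clauses are satisfied.} We check that every $C_m\le0.1$ on $[T_b+1,T_b+10]$. This has been shown for $\varphi$ and for the sense clauses. Every bias clause, trigger, input clause and lift contains $b_1$. Springs with keys $f_k,f_k'$ have $C\le d_k\le M^{-3}$. The springs of network cells contain $g$. The springs of a true $z_\nu$ contain $y_+$. Those of $b_2$, $b_3$ and the false $z_\nu$ have $C\le0.055$.

It remains to treat the couplings. Each contains a cell that no clause pulls down after the climb of $g$. For a time $0.1$ after that climb the coupling has $x_s\ge0.6$, so it pushes this cell with force at least $0.6\,C$. The time integral of this force is at most $2/B$. Hence $C\le0.01$ at some moment. The minimum is then attained by a cell that is not a $y_-$, so the bound persists.

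{\it The solution is permanent.} While all $C_m\le0.1$, each $\log(x_s+\epsilon)$ falls at rate at least $3$ until $x_s=0$. So all short-term memories vanish by time $T_b+4$. From then on, as long as all $C_m<\gamma$, only best literals receive a force. The negation of a literal with deficit below $\gamma$ is then never best, so such deficits cannot increase. Hence $\max_mC_m\le0.1$ forever, and the true literal of each $z_\nu$ keeps deficit at most $0.1$. Finally, $T_b+1=O(X\log R)=O(M\log M)$.
\end{proof}

\section{Simulation under Noise}\label{s:noise}

That noise can destroy intractability in dynamics is a theme of Braverman, Grigo and Rojas~\cite{bgr}. We use the comparison of a diffusion with its Euler scheme through the Girsanov and Pinsker formulas, as in Dalalyan's analysis of Langevin sampling~\cite{dalalyan}. Below, ``poly'' means polynomial in the input length, $T$ and $1/\sigma$.

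\begin{proof}[Proof of Theorem~\ref{noise}]
Let $f$ be the triangle wave of period $4$ with $f(y)=y$ on $[-1,1]$. The reflected process is $v_i=f(Y_i)$, where
\[
dY=b_t(Y)\,dt+\sigma\,d\mathcal W .
\]
Here $\mathcal W$ is a Brownian motion, and $b_{t,i}$ is $f'(Y_i)$ times the voltage field in Eqs.~(\ref{dmm}). The memories are regarded as functionals of the past of $Y$. Each component of $b$ is bounded by $MX$. By Girsanov's theorem the law of $Y$ exists and is unique, and ties occupy zero time.

If two paths stay within distance $\varepsilon$, their values of $x_l$ and $\log(x_s+\epsilon)$ stay within $\beta T\varepsilon$, since clipping does not increase distances. So their drifts differ by at most $\mathrm{poly}\cdot\varepsilon$, unless one of the forms $Y_i$ or $Y_i\pm Y_j$ is currently within $2\varepsilon$ of an integer.

Let $\hat Y$ be driven by $\sigma\mathcal W$ and by a bounded drift $\hat b$ that is constant on steps of length $\tau$. On each step, $\hat b$ is computed to accuracy $\tau$ from the piecewise constant path through $\tau$-approximations of the grid values of $\hat Y$ so far. These approximations need only rounded Gaussian increments. They can be sampled, up to negligible error in total variation, in time polynomial in the input length, $T$ and $1/\tau$. The relative entropy of the law of $\hat Y$ with respect to that of $Y$ is at most
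\[
\frac1{2\sigma^2}\,\mathbb E\int_0^T|\hat b_t-b_t(\hat Y)|^2\,dt .
\]

Let $\tau\le1/\mathrm{poly}$. Outside an event of probability $O(\tau)$, the path $\hat Y$ moves by at most $\tau^{1/3}$ in every step. Now fix $t\ge\tau^{1/3}$ and one of the linear forms above. Its value at $\hat Y_t$ is the sum of its value at time $t-\tau^{1/3}$, a term $O(MX\tau^{1/3})$, and a Gaussian. The Gaussian is independent of the first summand and has standard deviation at least $\sigma\tau^{1/6}$. So the value is within $O(\tau^{1/3})$ of an integer with probability $O(MX\tau^{1/6}/\sigma)$.

The relative entropy is therefore at most $\mathrm{poly}\cdot\tau^{1/6}$. By Pinsker's inequality, a step $\tau=\vartheta^{12}/\mathrm{poly}$ makes the total variation distance at most $\vartheta/2$. The algorithm tests the signs of the approximate voltages at every grid time. If $\max_mC_m\le1/4$ at some time along $\hat Y$, then outside the exceptional event $\max_mC_m<1/2$ at the preceding grid time, and the test succeeds.
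\end{proof}

\end{document}
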